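# Learning Register Automata in Polynomial Time over Every Extendable Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $SL^\lambda$ algorithm of Dierl et al. learns a register automaton with $n$ locations, $t$ transitions and $r$ registers using $O(t)$ equivalence queries and $O(t^2n^r+tmn\,m^m)$ membership queries, where $m$ bounds the length of counterexamples. For each fixed $r$, we give a polynomial-time learner with $O(n)$ equivalence queries and $O(n^{r+2}+tn\log(m+n))$ membership queries. It handles equality and order, and also theories such as equivalence relations, in which there is no canonical set of values to remember. With $O(nm^{r+1})$ further membership queries it handles every extendable (homogeneous) theory. A second learner, with no time bound, is not told $r$ and replaces the first bound by $O(t)$ equivalence queries and $O(n^{r+2}+t^2)$ membership queries, independent of $m$. Some assumption on the theory is needed: over the integers with successor, a constant number of registers can force exponentially many queries.

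## 1 Introduction

*Active automata learning* builds a model of a system from membership and equivalence queries [1]. When behavior depends on identifiers, priorities or other data, a natural model is the *register automaton* (RA). An RA stores data values and compares them using the relations of a fixed *theory*.

Dierl, Fiterau-Brostean, Howar, Jonsson, Sagonas and Tåquist [8] show that their $SL^\lambda$ algorithm learns RAs with
$$O(t)\ \text{equivalence queries and}\ O(t^2n^r+tmn\,m^m)\ \text{membership queries.}$$
The factor $m^m$ comes from *tree queries*, which try all patterns of equalities on a suffix. Richer theories have more patterns. With a graph relation there are $2^{\Theta(m^2)}$.

We present an algorithm, $L^{\mathrm{aud}}$, that uses no tree queries. Its one structural assumption is that the theory is *extendable*: indistinguishable tuples can be continued in the same ways. Our best bounds also assume *bounded supports*, which holds for equality, dense order, equivalence relations, graphs and partial orders. For fixed $r$, we prove the following.

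1. Given $r$, $L^{\mathrm{aud}}$ learns RAs over every extendable theory in polynomial time with $O(n)$ equivalence queries. With bounded supports, it asks $O(n^{r+2}+tn\log(m+n))$ membership queries (Theorem 1).
2. If only queries are counted, as in [8], then with bounded supports both the knowledge of $r$ and all dependence on $m$ can be removed, using $O(t)$ equivalence queries (Theorem 2).
3. Over the integers with successor, which are not extendable, no learner with polynomial-size hypotheses has a query bound polynomial in $t$ and $\log m$ (Theorem 3).

**Related Work.** Sakamoto [14] gave the first active learner for a class of finite-memory automata [11]. Theories, extendability and tree queries come from the $SL^*$ framework of Cassel et al. [7]. The recent $SL^\lambda_=$ algorithm [9] restricts tree queries further, for the theory of equality.

The nominal learner of Moerman et al. [12] has a superpolynomial bound on membership queries, and the count remains factorial in Fujinami's version [10]. For equality, Zhou [16] obtains $n^{O(k)}/k^k$ queries for nominal automata with $n$ orbits and dimension $k$. His bound is independent of $m$ but comes with no time bound, and he leaves other symmetries open. Polynomial bounds are also known for session automata, in the size of their canonical form [5], and for RAs over equality when an extra oracle reveals the memorable values [3]. We know of no earlier polynomial bound for arbitrary extendable theories.

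We borrow binary search on counterexamples from Rivest and Schapire [13]. Keeping every transition target until a witness excludes it follows $L^\#$ [15]. Theorem 2 combines our learner with the generalized halving method of Bshouty et al. [6]. Theorem 3 uses Angluin's approximate fingerprints [2] and the classical equality test modulo a prime. The new ingredients are the audit and repair procedures and the construction of hypotheses without least supports.

**Outline.** Section 2 explains the ideas and Section 3 gives definitions. Sections 4 and 5 present the algorithm and its properties. Section 6 states the lower bound. Proofs are in the appendices.

## 2 Main Ideas

Suppose that data values carry an equivalence relation, "same session", and that a word is accepted if all its values are in one session. After reading two different values of one session, an RA must store one of them, but either will do. So a learner cannot find the registers by asking which individual values matter.

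Instead, $L^{\mathrm{aud}}$ guesses for each prefix an $r$-tuple of positions to store. It keeps every transition that no test has refuted. A wrong run refutes one of its transitions, and binary search finds that transition. Three difficulties remain.

*A transition may lose all its targets.* This can mean that a new location is needed, or only that a guess was wrong. Adding a location in the second case could go on forever. An *audit* replays the refuting tests with the suffix fixed and the prefix changed, once for each possible placement of the target's registers. It either refutes a guess or shows that the new location is justified.

*There are about $n^r$ guesses per prefix.* We cannot spend an equivalence query on each. A *repair* spreads one refutation to other guesses using membership queries alone. As a result, the guess for a prefix changes only a constant number of times.

*Guesses for consecutive prefixes need not fit together.* The intermediate automaton may therefore load values that it has never read. We convert it to an ordinary RA before each equivalence query.

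## 3 Data Languages and Register Automata

**Theories.** A theory is a pair $\langle\mathcal D,\mathcal R\rangle$ of a domain and a finite set of relations on it, including equality. We write $a,b,c$ for tuples of data values and $d$ for a single value. Tuples of equal length are *indistinguishable*, $a\approx b$, if they satisfy the same relations at the same indices. The classes of $\approx$ are *types*. Let $\tau_j$ be the number of types of $j$-tuples, which is finite and nondecreasing in $j$. For equality and order, $\tau_j\le j^j$.

The theory is *extendable* if for all $a\approx a'$ and all $d$ there is a $d'$ with $ad\approx a'd'$. By iteration, the same holds with a tuple in place of $d$. As usual, we assume that three operations are effective, and we count each as one step:

- evaluating a relation;
- finding such a $d'$;
- listing, for a tuple $a$ of bounded length, one $d$ for each type of $ad$.

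Our results also cover $\langle\mathbb Z,\{=,<\}\rangle$. It has the same types as the rationals, so queries can be translated.

**Data Languages.** Let $\Sigma$ be a finite set of actions. A *word* is a sequence of symbols $\alpha(d)$ with $\alpha\in\Sigma$. We write $av\approx a'v'$ if the words $v,v'$ have the same actions and the concatenated data tuples are indistinguishable. A word $x\approx u$ is a *copy* of $u$. A *data language* is a set of words closed under copies. We identify a set $K$ of words with its characteristic function and put $(u^{-1}K)(v)=K(uv)$.

For a tuple $\sigma$ of positions, $u[\sigma]$ is the tuple of values of $u$ at those positions. Let $\mathrm{Pos}(u)$ be the set of positions at which a value occurs for the first time. Extendability gives:

> **(P)** If $a\approx u[\sigma]$, then $u$ has a copy $x$ with $x[\sigma]=a$.

**Register Automata.** As in [8], an RA has finitely many locations, each with a set of registers and a *verdict*, accept or reject. The initial location has no registers. A transition has an action, a guard and an assignment. The guard is a conjunction of possibly negated relations over the registers and the input value. The assignment fills the registers of the next location from these same values.

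A word is accepted if it has an accepting run. An RA is *determinate* if no word has runs with different verdicts. It is *complete* if every state has a step on every symbol.

Throughout, the target $\mathcal L$ is accepted by a complete determinate RA $\mathcal A$ with $n$ locations, $t\ge|\Sigma|n$ transitions, and at most $r$ registers per location. Any such $\mathcal A$ may be used; it need not be canonical. We run $\mathcal A$ by always taking the first enabled transition in a fixed order.

Let $\mathrm{loc}(u)$ be the location reached on $u$. Let $\mathrm{reg}(u)$ be the tuple over $\mathrm{Pos}(u)$ such that the registers then hold $u[\mathrm{reg}(u)]$. Both are the same for all copies of $u$. The *signature* of $u$ consists of $\mathrm{loc}(u)$ and the type of $u[\mathrm{reg}(u)]$. There are at most
$$N=n\tau_r$$
signatures.

**Supports.** A tuple $c$ *supports* a set $K$ of words if $cv\approx cv'$ implies $K(v)=K(v')$. In that case $cd$ supports $\alpha(d)^{-1}K$.

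The theory has *bounded supports* if there is a computable function $B$ with this property: whenever $K$ has a support of length at most $k$, every support of $K$ has a subsequence of length at most $B(k)$ that supports $K$.

For equality and dense order, every finitely supported set has a least support [4], so $B(k)=k$. Least supports fail in the example of Section 2, but the following criterion applies. Call a theory *$h$-bounded* if an assignment of truth values to all atomic formulas over finitely many variables is realizable whenever all its restrictions to at most $h$ variables are.

**Proposition 1.** *An extendable $h$-bounded theory whose relations have arity at most two has bounded supports, with $B(k)=h\tau_{2k}$.*

With $h=3$, this covers an equivalence relation with infinitely many infinite classes, the random graph, and the generic partial order.

## 4 The $L^{\mathrm{aud}}$ Learning Algorithm

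The algorithm has a parameter $k$, which is intended to equal $r$.

**Data Structures.** The algorithm keeps a list $S$ of *short prefixes*, starting with $\epsilon$. It asks $\mathcal L(u)$ when $u$ enters $S$. Each $u\in S$ has a set $C_u$ of *candidates*, initially $\mathrm{Pos}(u)^k$, and a current candidate $\sigma_u\in C_u$. The only candidate of $\epsilon$ is the empty tuple.

A *violation* of $\sigma$ at $u$ is a triple $(x,x',v)$ with
$$x\approx x'\approx u,\qquad x[\sigma]=x'[\sigma],\qquad \mathcal L(xv)\ne\mathcal L(x'v).$$

For each $u\in S$, each action $\alpha$ and each type of $u[\sigma_u]d$, we keep one *extension* $w=u\alpha(d)$, with *parent* $u$. Let $\pi_w$ be $\sigma_u$ followed by the last position of $w$.

A *link* from an extension $w$ to a short prefix $u'$ is a type $\theta$ of tuples $ab$ with $a\approx w[\pi_w]$ and $b\approx u'[\sigma_{u'}]$. Links start out uncut. A link is *cut* by storing with it a *witness* $(x,y,v)$ such that
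$$x\approx w,\qquad y\approx u',\qquad x[\pi_w]\,y[\sigma_{u'}]\in\theta,\qquad \mathcal L(xv)\ne\mathcal L(yv).$$
When $\sigma_u$ changes, we discard the extensions of $u$, their links, and the links into $u$, and create them anew.

These data define an automaton $\mathcal G$, the *sketch*. Its states are the pairs $(u,a)$ with $u\in S$ and $a\approx u[\sigma_u]$. The verdict of $(u,a)$ is $\mathcal L(u)$, and the initial state is that of $\epsilon$. On input $\alpha(d)$ in state $(u,a)$, let $w$ be the $\alpha$-extension of $u$ with $w[\pi_w]\approx ad$. The sketch may step to any $(u',b)$ such that the type of $adb$ is an uncut link from $w$ to $u'$.

The sketch is *closed* if every extension has an uncut link. By extendability, every state then has a step on every symbol. It is *consistent* if no word has runs with different verdicts. A closed and consistent sketch gives each word $z$ a verdict $\mathcal G(z)$.

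**The Main Loop.** Repeatedly perform the first step that applies. Initially the word $z^*$ is undefined.

1. If all links from some extension $w$ are cut, call $\mathit{Audit}(w)$.
2. If the sketch is inconsistent, take a shortest word $z$ with runs of both verdicts. Ask $\mathcal L(z)$ and call $\mathit{Cut}$ on a run with the wrong verdict.
3. If $z^*$ is defined and $\mathcal G(z^*)\ne\mathcal L(z^*)$, call $\mathit{Cut}$ on a run over $z^*$.
4. Construct a hypothesis $\mathcal H$ and ask an equivalence query. Return $\mathcal H$ if it is correct. Otherwise derive from the counterexample a word $z^*$ with $\mathcal G(z^*)\ne\mathcal L(z^*)$.

**Audits.** $\mathit{Audit}(w)$ considers every $u\in S$ and every link from $w$ to $u$, with its witness $(x,y,v)$. Put $a=x[\pi_w]$ and $b=y[\sigma_u]$. For each type of $abc$ with $|c|=k$, it picks one such $c$ and makes two groups of tests, using (P).

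- For each $\rho\in\mathrm{Pos}(w)^k$ with $w[\pi_w]w[\rho]\approx ac$, take a copy $x'$ of $w$ with $x'[\pi_w]x'[\rho]=ac$. Ask $\mathcal L(x'v)$.
- For each $\rho\in\mathrm{Pos}(u)^k$ with $u[\sigma_u]u[\rho]\approx bc$, take a copy $y'$ of $u$ with $y'[\sigma_u]y'[\rho]=bc$. Ask $\mathcal L(y'v)$.

If $\mathcal L(y'v)\ne\mathcal L(yv)$, then $(y,y',v)$ violates $\sigma_u$. If $\mathcal L(x'v)\ne\mathcal L(xv)$, note that $x$ and $x'$ end in the same symbol. Moving this symbol into the suffix gives a violation of the current candidate of the parent of $w$.

At the first violation, the audit calls $\mathit{Repair}$ and ends. If there is no violation, it appends $w$ to $S$.

**Repairs.** Given a violation $(x,x',v)$ of $\sigma=\sigma_u$, $\mathit{Repair}$ deletes $\sigma$ from $C_u$. Then, as long as there are $\sigma',\rho\in C_u$, possibly equal, with
$$u[\sigma']\,u[\rho]\approx u[\sigma]\,u[\rho],\tag{1}$$
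it uses (P) to choose copies $y,y'$ of $u$ with
$$y[\sigma']\,y[\rho]=x[\sigma]\,x[\rho],\qquad y'[\sigma']\,y'[\rho]=x'[\sigma]\,x'[\rho],$$
and asks $\mathcal L(yv)$ and $\mathcal L(y'v)$.

Consecutive words in the sequence $x,y,y',x'$ agree on $\rho$, $\sigma'$ and $\rho$, respectively. The first and last give different answers with suffix $v$. So one of the three pairs violates $\rho$ or $\sigma'$, and that candidate is deleted.

When (1) has no solution left, any member of $C_u$ becomes the new $\sigma_u$. If $C_u$ is empty, the algorithm halts with failure.

**Hypothesis Construction.** Let $\mathcal G$ be closed and consistent. For this construction only, retain one uncut link per extension, which changes no verdict. If a state $(u,a)$ is reached on $z$, write $\mathcal G_{u,a}=z^{-1}\mathcal G$ for the set of words accepted from it. Put $R=B(k)$ if the theory has bounded supports, and $R=k$ otherwise.

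The locations of $\mathcal H$ are the pairs $(u,\eta)$, where $\eta$ is the type of a tuple $ac$ such that $(u,a)$ is reachable, $|c|\le R$, and $c$ supports $\mathcal G_{u,a}$. This location has verdict $\mathcal L(u)$ and has registers for $c$ only. The initial location has $u=\epsilon$ and empty $c$.

Suppose that $(u,\eta)$ and $(u',\eta')$ are locations, and that
$$ac\in\eta,\qquad (u,a)\xrightarrow{\alpha(d)}(u',b),\qquad bc'\in\eta'$$
for a subsequence $c'$ of $cd$. Then $\mathcal H$ has an $\alpha$-transition from $(u,\eta)$ to $(u',\eta')$. Its guard describes the type of $cd$, and its assignment selects $c'$.

With bounded supports, we keep only one transition for each location, action and guard. This makes $\mathcal H$ deterministic.

**Analysis of Counterexamples.** $\mathit{Cut}$ receives a run $(u_0,a_0),\dots,(u_p,a_p)$ of $\mathcal G$ over $z=\alpha_1(d_1)\cdots\alpha_p(d_p)$ with $\mathcal L(u_p)\ne\mathcal L(z)$. Let $w_i$ be the extension used in step $i$. Let $v_i$ be $z$ without its first $i$ symbols.

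Choose a copy $x_i$ of $w_i$ with $x_i[\pi_{w_i}]=a_{i-1}d_i$, and write $x_i=y_{i-1}\alpha_i(d_i)$. Choose a copy $y_p$ of $u_p$ with $y_p[\sigma_{u_p}]=a_p$. Then every $y_i$ is a copy of $u_i$ with $y_i[\sigma_{u_i}]=a_i$.

The words $h_i=y_iv_i$ satisfy $h_0=z$ and $h_p\approx u_p$. Binary search therefore finds an $i$ with $\mathcal L(h_{i-1})\ne\mathcal L(h_i)$, using at most $\lceil\log_2p\rceil$ queries. Since $h_{i-1}=x_iv_i$, the triple $(x_i,y_i,v_i)$ is a witness. We cut the link used in step $i$.

It remains to obtain $z^*$ from a counterexample $z$ to $\mathcal H$. If $\mathcal G(z)\ne\mathcal L(z)$, take $z^*=z$. With bounded supports this is always the case.

Otherwise, consider each nonempty prefix $z'$ of $z$ and each increasing tuple $\rho$ of at most $k$ positions of $z'$ such that $c=z'[\rho]$ does not support $z'^{-1}\mathcal G$. Compute shortest words $v,v'$ with $cv\approx cv'$ and $\mathcal G(z'v)\ne\mathcal G(z'v')$. Query $z'v$ and $z'v'$. Take as $z^*$ a queried word that $\mathcal G$ misclassifies, and halt with failure if there is none.

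## 5 Correctness and Complexity

Let $m\ge1$ bound the length of the counterexamples, and put $\Delta=|S|^2\tau_{2k}$. The first three lemmas address the three difficulties of Section 2. Proofs are in Appendix A.

**Lemma 1.** *If $k\ge r$, the short prefixes have pairwise different signatures. Hence $|S|\le N$.*

**Lemma 2.** *For each $u\in S$, the candidate $\sigma_u$ takes at most $\tau_{2k}$ values. If $k\ge r$, then $C_u$ never becomes empty.*

**Lemma 3.** *Every run of $\mathcal H$ over $z$ has verdict $\mathcal G(z)$. With bounded supports, every word has a run. If instead $R=k\ge r$, a counterexample to $\mathcal H$ yields a word $z^*$ of length at most $m+\Delta$, using at most $2m(m+1)^k$ membership queries.*

**Lemma 4.** *An audit takes place between any two equivalence queries.*

Unless stated otherwise, constants in $O(\cdot)$ depend only on the theory and on $r$.

**Theorem 1.** *Fix an extendable theory and $r$. With $k=r$, $L^{\mathrm{aud}}$ infers an RA for $\mathcal L$ in time polynomial in $t$ and $m$. It asks at most $\tau_r\tau_{2r}\,n$ equivalence queries, on hypotheses with $O(n)$ locations.*

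*(a) With bounded supports, the hypotheses are deterministic, and the number of membership queries is*
$$O\big(n^{r+2}+tn\log(m+n)\big).$$

*(b) For every other extendable theory, the hypotheses are determinate, possibly incomplete, and have at most $r$ registers per location. The number of membership queries is*
$$O\big(n^{r+2}+tn\log(m+n)+nm^{r+1}\big).$$

Compared with $SL^\lambda$, part (a) lowers the number of equivalence queries from $O(t)$ to $O(n)$. It replaces $t^2n^r$ by $n^{r+2}$, and $tmn\,m^m$ by $tn\log(m+n)$.

If $r$ is unknown, we can interleave the runs for all $k$, giving run $k$ a fraction $2^{-k-1}$ of the steps. The time stays polynomial for each fixed $r$, but the linear bound on equivalence queries may be lost. For equality nothing is lost, and the factor $n^r$ also disappears.

**Corollary 1.** *Over $\langle\mathbb N,\{=\}\rangle$, a learner that is not told $r$ needs only $(r+2)^{O(r+1)}n$ equivalence queries and $(r+2)^{O(r+1)}tn\log(m+n)$ membership queries, with absolute constants.*

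The theorem of [8] counts only queries and does not assume that $r$ is known. In that setting, $m$ can be removed altogether. The proof is in Appendix B.

**Theorem 2.** *For every extendable theory with bounded supports, there is a learner that is told none of $n,t,r$ and infers an RA for $\mathcal L$ with*
$$O(t)\ \text{equivalence queries and}\ O(n^{r+2}+t^2)\ \text{membership queries,}$$
*however long the counterexamples are. Its hypotheses are deterministic RAs whose size, for fixed $r$, is polynomial in $t$. If $r$ is given, the constant in the bound on equivalence queries can be made independent of $r$ and of the theory.*

We claim no time bound in Theorem 2.

## 6 A Lower Bound for Successor

The definitions in [8] also admit theories with arithmetic, such as sums with constants. The simplest is $\langle\mathbb Z,\{=,\mathrm{succ}\}\rangle$, where $\mathrm{succ}(d,d')$ means $d'=d+1$. It is not extendable: $(0,2)\approx(0,3)$, but only the first pair has a value adjacent to both entries. The bounds of Theorems 1(a) and 2 fail for it, as Appendix C proves.

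**Theorem 3.** *Over $\langle\mathbb Z,\{=,\mathrm{succ}\}\rangle$, for each $s\ge7$ there is a family of deterministic RAs with three actions, $O(1)$ registers and $O(s)$ transitions that has the following property. Every deterministic learner whose hypotheses are RAs with at most $2^s$ locations and $2^s$ registers needs more than $2^s$ queries on some member. This holds even if all counterexamples have length $2^{O(s)}$.*

## 7 Conclusion

For a fixed number of registers, extendability suffices for polynomial-time learning. Tree queries, least supports and memorability oracles are all unnecessary. Our constants grow quickly with $r$, and we have not implemented the algorithm. We leave open whether the term $nm^{r+1}$ is ever needed, and whether the exponent of $n$ can be made independent of $r$ in every extendable theory.

## A Correctness and Complexity Proofs

We begin with a test for supports. Let $a$ support $K$, and let $a'\approx a$. Define $K_{a'}(v')=K(v)$ for any $v$ with $av\approx a'v'$. Such a $v$ exists by extendability, and its choice does not matter because $a$ supports $K$.

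**Lemma 5.** *Whether $K_{a'}=K$ depends only on the type of $aa'$. A tuple $c$ supports $K$ if and only if $K_{a'}=K$ for all $a'$ with $a'c\approx ac$.*

*Proof.* Suppose that $aa'\approx aa''$ and $K_{a'}(v)\ne K(v)$. Choose $v''$ with $aa'v\approx aa''v''$. Then $K_{a''}(v'')=K_{a'}(v)\ne K(v)=K(v'')$. This proves the first claim.

Suppose that $a'c\approx ac$ and $K_{a'}(v)\ne K(v)$. Choose $v'$ with $a'cv\approx acv'$. Then $cv\approx cv'$ and $K(v')=K_{a'}(v)\ne K(v)$, so $c$ does not support $K$.

Conversely, suppose that $cv\approx cv'$ and $K(v)\ne K(v')$. Choose $a'$ with $acv'\approx a'cv$. Then $a'c\approx ac$ and $K_{a'}(v)=K(v')\ne K(v)$. ∎

*Proof of Proposition 1.* Let $a$ and $c$ support $K$, with $|a|\le k$. Call the type of $aa'$ *bad* if $K_{a'}\ne K$. There are at most $\tau_{2k}$ bad types.

For a bad type $\theta$, take tuples of variables $X,X',Y$. Prescribe $\theta$ on $XX'$, and the type of $ac$ on both $XY$ and $X'Y$. These prescriptions agree where they overlap. Since the relations are at most binary, they determine every atomic formula.

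If this assignment were realizable, extendability would give a realization with $XY=ac$, contradicting Lemma 5. So its restriction to some set of at most $h$ variables is not realizable. Mark the entries of $c$ that correspond to variables in this set.

Let $c_0$ consist of the entries marked for some bad type, so that $|c_0|\le h\tau_{2k}$. If $a'c_0\approx ac_0$ and $aa'$ had a bad type, then $aa'c_0$ would realize the restriction chosen for that type. Hence $c_0$ supports $K$, by Lemma 5. ∎

**Computing with the Sketch.** Whether $(u,a)$ steps to $(u',b)$ on $\alpha(d)$ depends on the data only through the type of $adb$. Applying extendability to the tuple of all values in a run shows two things:

- If $(u,a)$ is reachable, then so is $(u,a')$ for every $a'\approx a$.
- If $av\approx a'v'$, a run from $(u,a)$ over $v$ gives a run from $(u,a')$ over $v'$ with the same verdict.

So a closed and consistent sketch accepts a data language. Moreover, $a$ supports $K=\mathcal G_{u,a}$, and $K_{a'}=\mathcal G_{u,a'}$.

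Abstract a pair of states $(u,a),(u',a')$ to the triple consisting of $u$, $u'$ and the type of $aa'$. There are at most $\Delta$ triples. Draw an edge when some pair with the first triple steps, on a common symbol, to a pair with the second. By extendability, every pair with the first triple can then follow that edge.

Breadth-first search therefore decides whether two states have runs with different verdicts over a common word. If they do, it finds a shortest such word, which has length less than $\Delta$. This implements the consistency check. With Lemma 5 and its proof, it also decides whether $c$ supports $\mathcal G_{u,a}$, and otherwise finds the words $v,v'$ required in Section 4, again of length less than $\Delta$.

*Proof of Lemma 1.* Let all links from $w$ be cut, and let $w$ have the same signature as $u\in S$. We show that $\mathit{Audit}(w)$ finds a violation, so that $w$ is not appended to $S$.

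If $\mathrm{loc}(w)$ had no registers, all copies of $w$ and $u$ would reach the same state of $\mathcal A$. No link from $w$ to $u$ could then have a witness. But at least one such link exists, and it is cut. So $\mathrm{loc}(w)$ has registers.

Pad $\mathrm{reg}(w)$ and $\mathrm{reg}(u)$ to $k$-tuples $\rho$ and $\rho'$ by repeating their last entries. Then $w[\rho]\approx u[\rho']$. By (P), $u$ has a copy $y_0$ with $y_0[\rho']=w[\rho]$.

The type of $w[\pi_w]\,y_0[\sigma_u]$ is a link from $w$ to $u$. Let $(x,y,v)$ be its witness, and put $a=x[\pi_w]$ and $b=y[\sigma_u]$. By extendability, the audit considers a tuple $c$ with
$$abc\approx w[\pi_w]\;y_0[\sigma_u]\;w[\rho].$$
In particular,
$$ac\approx w[\pi_w]w[\rho],\qquad bc\approx y_0[\sigma_u]y_0[\rho']\approx u[\sigma_u]u[\rho'].$$
Unless it has already found a violation, the audit therefore tests copies $x'$ of $w$ and $y'$ of $u$ with $x'[\rho]=c=y'[\rho']$.

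These two words reach the same location of $\mathcal A$ with the same register contents. Hence $\mathcal L(x'v)=\mathcal L(y'v)$. Since $\mathcal L(xv)\ne\mathcal L(yv)$, one of the two tests gives a violation. ∎

*Proof of Lemma 2.* Let $\sigma^1,\dots,\sigma^j$ be the successive values of $\sigma_u$ up to some moment, and put $\rho=\sigma^j$. For $i<i'\le j$, both $\sigma^{i'}$ and $\rho$ survived the repair that began by deleting $\sigma^i$. That repair ended only when (1) had no solution, so
$$u[\sigma^{i'}]u[\rho]\not\approx u[\sigma^i]u[\rho].$$
Thus the $j$ tuples $u[\sigma^i]u[\rho]$ have different types, and $j\le\tau_{2k}$.

A candidate is deleted only when it has a violation. If $k\ge r$, some candidate contains every entry of $\mathrm{reg}(u)$. Copies of $u$ that agree on this candidate reach the same state of $\mathcal A$, so it has no violation. ∎

*Proof of Lemma 3.* We first prove the following invariant by induction on $z$.

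> If $\mathcal H$ reaches $(u,\eta)$ on $z$ with register contents $c$, then some $a$ satisfies $ac\in\eta$, and every such $a$ satisfies $\mathcal G_{u,a}=z^{-1}\mathcal G$.

It holds initially. Suppose that $\mathcal H$ next reads $\alpha(d)$ and moves to $(u',\eta')$ with contents $c'$. The guard fixes the type of $cd$. By extendability, the tuples that define this transition transfer to tuples $a,b$ with
$$ac\in\eta,\qquad (u,a)\xrightarrow{\alpha(d)}(u',b),\qquad bc'\in\eta'.$$
By consistency and the induction hypothesis, $\mathcal G_{u',b}=\alpha(d)^{-1}\mathcal G_{u,a}=(z\alpha(d))^{-1}\mathcal G$. Since $c'$ supports this set, Lemma 5 gives the same set for every $b'$ with $b'c'\in\eta'$. This proves the invariant. Evaluating it at the empty suffix gives the first claim.

The invariant and the definition of the transitions also give the following, before any transitions are discarded.

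> **(∗)** Let a run over $z$ end with contents $c$. Let $c'$ be a subsequence of $cd$, of length at most $R$, that supports $(z\alpha(d))^{-1}\mathcal G$. Then the run can continue on $\alpha(d)$ with contents $c'$.

Indeed, choose $a$ with $ac\in\eta$, choose a successor $(u',b)$ of $(u,a)$, and let $\eta'$ be the type of $bc'$.

Assume bounded supports. The set $(z\alpha(d))^{-1}\mathcal G$ is supported by $cd$, and also by $b$, which has length at most $k$. So a suitable $c'$ exists. Discarding duplicates leaves a transition with the same guard. Hence every word has a run.

Finally, let $R=k\ge r$. If a counterexample $z$ to $\mathcal H$ satisfies $\mathcal G(z)=\mathcal L(z)$, then $\mathcal H$ has no run over $z$. Let $z_i$ be the prefix of $z$ of length $i$. Let $\rho_i$ list, in increasing order, the input positions from which the registers of $\mathcal A$ after $z_i$ received their values.

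Then $|\rho_i|\le r$, and $\rho_i$ is a subsequence of $\rho_{i-1}$ followed by $i$. By (∗), there must be an $i\ge1$ such that $z[\rho_i]$ does not support $z_i^{-1}\mathcal G$. However, $z[\rho_i]$ does support $z_i^{-1}\mathcal L$. So the two words queried for $z_i$ and $\rho_i$ have the same verdict in $\mathcal L$ and different verdicts in $\mathcal G$. One of them is misclassified.

There are at most $m(m+1)^k$ choices of a prefix and a tuple. Each costs two queries of length at most $m+\Delta$. ∎

*Proof of Lemma 4.* After an unsuccessful equivalence query, every run of the sketch over $z^*$ has the wrong verdict. Without an audit, the sketch changes only by losing steps. So whenever it is closed and consistent, it still misclassifies $z^*$, and step 4 is not reached. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, the algorithm never fails. By Lemmas 1 and 2, at most $V=N\tau_{2r}$ pairs $(u,\sigma_u)$ occur during the whole execution. Each audit creates a new pair, so there are fewer than $V$ audits. By Lemma 4, there are at most $V=\tau_r\tau_{2r}n$ equivalence queries.

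At most $V|\Sigma|\tau_{r+1}$ extensions are ever created, and hence at most
$$V^2|\Sigma|\tau_{r+1}\tau_{2r+1}=O(tn)$$
links. Each call of $\mathit{Cut}$ cuts a link that was uncut. So the algorithm terminates, and it can do so only with a correct hypothesis.

Let $\nu\ge1$ bound the number of distinct values in any short prefix or extension. The $j$-th short prefix has length less than $j$, so we may take $\nu\le N$. The membership queries are as follows.

| Purpose | Bound |
|---|---|
| Verdicts of short prefixes | $N$ |
| Repairs (at most two queries per deleted candidate) | $2N\nu^r$ |
| Audits (at most $\tau_{3r+1}$ types of $abc$ per short prefix) | $V\cdot2N\tau_{3r+1}\nu^r$ |
| Steps 2 and 3 | $O(tn)\cdot\big(1+\lceil\log_2(m+N^2\tau_{2r})\rceil\big)$ |
| Deriving $z^*$, in case (b) only | $V\cdot2m(m+1)^r$ |

The first four rows sum to
$$O\big(n^2\nu^r+tn\log(m+n)\big),\tag{2}$$
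and the last row is $O(nm^{r+1})$. This gives both query bounds.

A hypothesis has at most $|S|\sum_{j\le R}\tau_{r+j}=O(n)$ locations, and a bounded number of transitions for each location and action. It is determinate by Lemma 3. Finally, all words constructed have polynomial length, and all searches range over polynomially many links, candidates, tuples of positions or triples. So the time is polynomial. ∎

*Proof of Corollary 1.* As in [11], a few data values suffice for equality. In each extension, choose the least $d$ of the required type. Since $|\sigma_u|\le k$, all short prefixes and extensions then use only the values $0,\dots,k$.

In audits, let $c$ and $\rho$ have length $k+1$. The tuples $\mathrm{reg}(w)$ and $\mathrm{reg}(u)$ in the proof of Lemma 1 have the same pattern of repetitions and at most $k+1$ distinct entries. If we delete repetitions before padding, that proof works for every $k$, even for $k<r$.

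Now run $k=0,1,\dots$ in turn, moving on after a failure. The run with $k=r$ cannot fail. Every run with $k\le r$ obeys the counts in the proof of Theorem 1, with $\nu\le r+1$ and with $\tau_{3r+2}\nu^{r+1}$ in place of $\tau_{3r+1}\nu^r$. The bounds follow from $\tau_j\le j^j$. ∎

## B Proof of Theorem 2

**Interleaving.** View $L^{\mathrm{aud}}$ as issuing three kinds of *requests*: membership requests, equivalence requests and breakpoint requests. A breakpoint request presents the words $h_0,\dots,h_p$ of $\mathit{Cut}$ and asks for an $i$ with $\mathcal L(h_{i-1})\ne\mathcal L(h_i)$. By the proof of Theorem 1(a), the run with $k=r$ succeeds within $Q=O(n^{r+2}+tn)$ requests, whichever correct answers it receives.

For every $k$, each pass through the main loop issues a request, and each short prefix costs one. The hypotheses of run $k$ have size at most $\gamma_k|\Sigma||S|$, for a computable integer $\gamma_k\ge1$.

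Execute all runs together, letting run $k$ issue its $i$-th request at time $i\,2^k\gamma_k$. Drop runs that fail, and stop at the first success. This happens by time $T=Q\,2^r\gamma_r$. At most $2T=O(Q)$ requests are issued in total, and all hypotheses have size at most $|\Sigma|T$.

**Weights.** We answer the requests by weighted halving, following [6]. Encode RAs as binary strings. Interpret each by taking the first enabled transition, and rejecting if there is none. Give a code of length $i$ the weight $4^{-i}$.

A *survivor* is a code that agrees with all membership answers and counterexamples received so far. The total weight $W$ of the survivors starts at no more than $2$ and never falls below the weight of $\mathcal A$. So it shrinks by a factor of at most $2^\ell$, where
$$\ell\le Ct(\beta+1+\log_2t).$$
Here $C$ is absolute, and $\beta$ bits suffice to describe a guard, an assignment and a register set. The number $\beta$ depends only on $r$ and the theory.

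Fix $q\ge4$. When $j-1$ real equivalence queries have been asked, put $\varepsilon=1/(q\sqrt j)$. Before each attempt below, compute a finite set $F$ of survivors whose weight satisfies $W_F\ge(1-\varepsilon)W$. This is possible because the codes longer than $i$ weigh at most $2^{-i}$ in total.

**Answering Requests.** Membership requests are passed to the teacher.

For a breakpoint request, first query $h_0$ and $h_p$. The weighted majority of $F$ is then correct on both, so its verdict changes between some $h_{i-1}$ and $h_i$. Query these two words. If their answers differ, return $i$. Otherwise the majority was wrong on one of them, so $W$ has lost at least $W_F/2\ge3W/8$, and we try again. There are $O(\ell)$ such failed attempts over the whole execution.

For an equivalence request $\mathcal H$, look for a word $z$ on which members of $F$ of total weight at least $\varepsilon W_F$ disagree with $\mathcal H$. This is decidable by a search on types in the product of these finitely many automata, as in Appendix A.

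- If such a $z$ exists, query it. If $\mathcal H$ is wrong on $z$, return $z$ as the counterexample. Otherwise $W$ has lost at least $\varepsilon W/2$, and we try again.
- If no such $z$ exists, ask the real equivalence query. A counterexample leaves only survivors that disagree with $\mathcal H$ on it. They weigh at most $\varepsilon W_F+\varepsilon W\le2\varepsilon W$.

**Counting.** Suppose that $e$ real equivalence queries return counterexamples. Then $\prod_{j\le e}2/(q\sqrt j)\ge2^{-\ell}$. Since $e!\ge e^{e/2}$, either $e<t$ or
$$e\big(\log_2(q/2)+\tfrac14\log_2t\big)\le Ct(\beta+1+\log_2t).$$
With $q=4$, this gives $e=O(t)$. If $r$ is known, take $q=2^{\beta+2}$, which gives $e\le\max(1,4C)\,t$.

Failed attempts at equivalence requests number at most $2\ell q\sqrt{e+1}=O(t^{3/2}\log(t+1))$. Every request and every failed attempt costs a bounded number of membership queries. The total is $O(Q+t^2)=O(n^{r+2}+t^2)$. ∎

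## C Proof of Theorem 3

**Simulating Counters.** The actions are $\mathsf 0$, $\mathsf 1$ and $\bullet$. A *sweep* with base $d$ and height $P\ge1$ is a word
$$\alpha(d)\ {\bullet}(d+1)\cdots{\bullet}(d+P)$$
with *label* $\alpha\in\{\mathsf 0,\mathsf 1\}$. A deterministic RA can check that its input consists of sweeps with a common base and height. It stores $d$, the previous input and, once the second sweep starts, $d+P$.

A further register holding $d+j$ represents a counter with value $j\in\{0,\dots,P\}$. Guards compare counters with each other, with $0$ and with $P$. Assignments copy and reset them. To increment or decrement a counter during a sweep, the RA waits for the successor or predecessor of the register's value and stores it.

So, from the second sweep on, an RA can execute one instruction of a counter program per sweep. The instruction may read the label of the sweep. With a constant number of counters, this takes a constant number of registers, and a constant number of locations and transitions per instruction. The RA rejects if a counter would exceed $P$.

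**The Family.** Put $K=2^{2s}$ and $M=2^{4s}$. For a prime $p<M$, consider the following program.

1. Compute $K$ and $M$ by repeated doubling.
2. Compute $p$ by $4s$ updates $h\leftarrow2h+\text{digit}$, where the binary digits of $p$ are written in the program.
3. Read $K$ labels, updating $h_1\leftarrow(2h_1+\text{label})\bmod p$. Then read $K$ more labels into $h_2$ in the same way. Accept if $h_1=h_2$.

Implement each update in steps 2 and 3 as follows. Load an auxiliary counter with $h$ plus the digit or label, and run a loop of exactly $M$ rounds. In each round in which the auxiliary counter is positive, decrement it and increment $h$, wrapping around at $p$ in step 3. Pad all branches to equal length.

The program has $O(s)$ instructions and a constant number of counters. Its running time $T=2^{O(s)}$, and the moments at which it reads labels, depend neither on $p$ nor on the labels. No counter exceeds $M$, and step 1 reaches $M$. So overflow occurs exactly when $P<M$.

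Call a word *valid* if it consists of $T+1$ sweeps with a common base and a common height of at least $M$. The labels that the program reads spell two numbers $x,y<2^K$. The RA for $p$ accepts the language $\mathcal L_p$ of valid words with $x\equiv y\pmod p$. Different primes give different languages, as $x=p$, $y=0$ shows.

Let $\mathcal L_=$ be the language of valid words with $x=y$. A nonzero integer of absolute value less than $2^K$ has fewer than $K$ prime divisors. So any given word is classified differently by $\mathcal L_p$ and $\mathcal L_=$ for fewer than $K$ primes $p$.

**The Adversary.** Every permitted hypothesis differs from $\mathcal L_=$ on some valid word with base $0$ and height $M$. To see this, suppose that it accepts such a word for each of the $2^K$ pairs $x=y$. Split accepting runs after the sweep in which the last digit of $x$ is read. At most
$$2^s(M+1)^{2^s}<2^K$$
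states can occur there. So two of the runs meet, and combining them gives an accepted word with $x\ne y$.

The adversary answers membership queries according to $\mathcal L_=$. It answers each equivalence query with a word as above, which has length $(T+1)(M+1)=2^{O(s)}$. Each answer is correct for all but fewer than $K$ of the targets $\mathcal L_p$. So $2^s$ queries exclude fewer than $2^{3s}$ primes.

By Chebyshev's bound, there are at least $M/(2\log_2M)=2^{4s}/(8s)$ primes below $M$. For $s\ge7$ this exceeds $2\cdot2^{3s}$. Hence after $2^s$ queries no equivalence query has succeeded, and two different targets remain consistent with all answers. ∎
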